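# What the die pressure reveals about the screw in an isothermal extrusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the isothermal mass balance model of a starve-fed extruder with several thin linear restrictions along a uniform screw. Each restriction carries a filled zone with its own moving interface, and these zones may merge and split. We determine exactly which screws produce the same die pressure. The barrel, die and melt are known, and experiments start at a steady state with the feed bounded below the flooding level. At low feed, the positions and order of the restrictions are invisible. In general, the ambiguity is generated by certain exchanges of adjacent restrictions, and the shutdown responses together with one start-up response determine the response to every feed.

## I. Introduction

Extruder screws are assembled from modules. Restrictive elements placed between the conveying ones force the melt to fill the channel, and their arrangement decides where the material is compressed and mixed. The filled zones are hidden in the barrel, and the usual measurement is the pressure at the die. Dynamic models of the process are reviewed in [1].

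Diagne, Shang and Wang [2] proved that this indirect measurement suffices for local exponential stabilization of a bi-zone model going back to [3], in which the die is the only restriction. Well-posedness and controllability of that model are treated in [4], [5], and delay compensation in [6], [7]. All these works concern one interface in a known geometry.

Here we allow several restrictions and ask: *can the screw be recovered from the die pressure, and if not, what exactly is lost?* We know of no earlier treatment of this question.

The closest results come from queueing theory. Weber [8] showed that exponential servers in series can be reordered without changing the law of the departures. Chao, Pinedo and Sigman [9] and Weber [10] obtained versions for two stations with a finite buffer. Our invariances are deterministic analogues of theirs, and we also prove that the extruder has no others. Three tools are borrowed: passage-time coordinates, as in supply chain models [11]; the treatment of an ordering constraint by a maximal monotone operator, as in [12]; and a discrete form of the lap number principle [13].

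Our main contribution is a necessary and sufficient condition for two screws to give the same response to all nonincreasing feeds (Theorem 1), and to all feeds (Theorem 2). Both hold for any number of restrictions, for experiments that start at a steady state and stay below the flooding level. There are three obstacles:

1. Every interface creates a state-dependent delay.
2. When zones merge, the flow jumps and the pressure acts upstream.
3. The linearized response shows only an unordered list of time constants.

Section II presents the model, and Section III the results and their proofs. Examples are given in Section IV and concluding comments in Section V.

## II. Description of the model

A *screw* consists of restrictions with conductances $K_j>0$ at points $0<x_1<\dots<x_n=L$. The last one is the die, so $K_n=K_d$. Set $x_0=0$. Section $j$ is the interval $(x_{j-1},x_j)$, of length $d_j$. It contains a *Partially Filled Zone (PFZ)* of length $l_j\in[0,d_j]$, followed by a *Fully Filled Zone (FFZ)*.

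We apply the laws of [2], [4] in every section. In a PFZ the pressure is atmospheric and the filling ratio travels at speed $\zeta N(t)$. The screw speed $N$ lies between two positive constants. In the FFZ the flow rate $F_j$ is uniform and
$$\partial_xP=\eta\,\frac{\rho_oV_{eff}N-F_j}{B\rho_o}.$$
Restriction $j$ causes a pressure drop $\eta F_j/K_j$.

With $F_0=F_{in}$ the feed rate, put
$$s=\zeta\int_0^tN,\qquad q_j=\frac{F_j}{\rho_oV_{eff}N},\qquad c_j=\frac{B\rho_o}{K_j}.$$
We call $c_j$ a *resistance*. Let $P_j$ be the excess pressure just after restriction $j$, in units of $\eta V_{eff}N/B$. The filling ratio arriving at interface $j$ is $q_{j-1}(s-l_j)$. The mass and momentum balances are therefore
$$\frac{dl_j}{ds}=\frac{q_j(s)-q_{j-1}(s-l_j)}{1-q_{j-1}(s-l_j)},\tag{1}$$
$$P_{j-1}+(1-q_j)(d_j-l_j)=c_jq_j+P_j,\tag{2}$$
$$P_{j-1}\ge0,\qquad P_{j-1}l_j=0,\qquad P_0=P_n=0.\tag{3}$$
Condition (3) says that only a full section can exert a back pressure. For $n=1$ this is the model of [2].

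A solution has Lipschitz $l_j$ and Borel $q_j,P_j$, with $q_j\ge0$ and $\sup q_j<1$. It satisfies (1)–(3) almost everywhere on $\mathbb R$ and is constant for $s<0$.

The die pressure is $\Delta P=\eta\rho_oV_{eff}Nq_n/K_d$. All the screws that we compare share $L$, $K_d$ and the other constants listed in the Appendix. Measuring $\Delta P$ thus amounts to measuring $q_n$, which we call the *response*. The unknowns are $n$ and the pairs $(x_j,c_j)$, $j<n$.

## III. Main results and their proofs

The *load* of a flow $q$ is $q/(1-q)$. Fix a maximal load $b>0$. A *feed* is a Borel function $q_0$ whose load lies in $[0,b]$ and equals a constant $a$ for $s<0$. A *shutdown* is a step of the load from some $a\in(0,b]$ to $0$ at $s=0$. The *start-up* is the step from $0$ to $b$.

A screw is *admissible* if $x_k>b(c_1+\dots+c_k)$ for all $k$. This prevents flooding of the inlet. Its *thresholds* are
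$$\theta_j=\min\Big\{b,\ \min_{k\ge j}\frac{d_j+\dots+d_k}{c_j+\dots+c_k}\Big\},$$
so that $\theta_1=b$. A threshold $\theta_j<b$ is the steady load at which section $j$ becomes full. The *word* of the screw is
$$w=(c_1,\theta_2,c_2,\dots,\theta_n,c_n).$$

Any such sequence with $c_j>0$ and $0<\theta_j\le b$ is also called a word. Starting from $H_n(\xi)=c_n\xi$, define downwards
$$H_j(\xi)=c_j\xi+(H_{j+1}(\xi)-D_{j+1})_+,\qquad D_j=\begin{cases}H_j(\theta_j),&\theta_j<b,\\ \infty,&\theta_j=b.\end{cases}$$
For $0\le\xi\le b$,
$$H_j(\xi)-D_j=\max_{k\ge j}\sum_{i=j}^k(c_i\xi-D_i),\quad\text{which is positive iff }\xi>\theta_j.\tag{4}$$
For the word of a screw, downward induction gives $D_j=d_j$ if $\theta_j<b$, and $H_j(b)\le d_j$ otherwise. Admissibility means $H_1(b)<d_1$.

We use as a clock the amount of *void* that has entered the barrel, $m=\int_0^s(1-q_0)$. Let $s=S_0(m)$ be the inverse function and $X_0=S_0-m$. Then $\xi_0=X_0'$ is the load of the feed. To each word we attach the system
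$$\begin{cases}\xi_j=X_j',\qquad z_j=X_{j-1}-X_j\le D_j,\\ c_j\xi_j=z_j+p_{j-1}-p_j,\qquad p_n=0,\\ p_{j-1}\ge0,\qquad p_{j-1}=0\ \text{ where }z_j<D_j,\end{cases}\qquad 1\le j\le n.\tag{5}$$

**Proposition 1.** *For every word and feed, (5) has a unique locally Lipschitz solution $X$ with $z_j$ constant for $m<0$. For every admissible screw and feed, (1)–(3) has a unique solution, and $l_1>0$. With $S_j=x_j+m+X_j$, the two are related by*
$$l_j\circ S_j=d_j-z_j,\qquad q_j\circ S_j=\frac{\xi_j}{1+\xi_j},\qquad P_j\circ S_j=\frac{p_j}{1+\xi_j}.\tag{6}$$

The proof is in the Appendix.

**Remark 1.** By (6), $X_n$ determines the response. Conversely, $(S_n^{-1})'=1-q_n$, so the response determines $S_n$ up to a translation in $m$. For a shutdown or the start-up, $\xi_n$ leaves its initial value exactly at $m=0$ (see Lemmas 2 and 4). For these feeds the response therefore determines $X_n$.

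An index $j$ with $2\le j\le n-1$ is a *valley* if
$$\theta_j\le\min(\theta_{j-1},\theta_{j+1}).$$
The *flip* at a valley $j$ exchanges $c_{j-1}$ and $c_j$ and keeps all thresholds.

Let $\tau_j\in(0,\infty]$ be the first $m$ at which $z_j=D_j$ during the start-up. The flip at $j$ is *silent* if $\tau_j\le\tau_{j-1}$ both for the word and for the flipped word. This holds automatically if $\theta_{j-1}=b$.

**Theorem 1.** *For two admissible screws with the same length and die, the following are equivalent.*

- (a) *They have the same response to every nonincreasing feed.*
- (b) *They have the same response to every shutdown.*
- (c) *Their words are related by a sequence of flips.*

**Theorem 2.** *For two admissible screws with the same length and die, the following are equivalent.*

- (a) *They are indistinguishable, that is, they have the same response to every feed.*
- (b) *They have the same response to every shutdown and to the start-up.*
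- (c) *Their words are related by a sequence of silent flips.*

**Corollary 1.** (i) *Let an admissible screw satisfy $d_j\ge bc_j$ for all $j$. The admissible screws indistinguishable from it are exactly those that satisfy the same condition and have the same resistances up to order.*

(ii) *Fix $n\ge3$, $c_1,\dots,c_n$ and $d_2,\dots,d_n$. If $b$ is large enough and $L>b\sum c_j$, at most one other admissible screw is indistinguishable from this one. It exists iff $c_1\ne c_2$ and $\theta_2\le\theta_3$. It is obtained by exchanging $c_1,c_2$ and replacing $d_2$ by $d_2c_1/c_2$, with $x_2,\dots,x_n$ fixed.*

**Remark 2.** Varying the screw speed or closing the loop gives no further information, as long as $q_0$ is a feed in the above sense. A closed-loop input and pressure history of one screw is also a history of every indistinguishable screw.

**Remark 3.** Suppose that the resistances are distinct and that $\theta_2,\dots,\theta_n$ are distinct and less than $b$. Then the flips act on disjoint pairs, and exactly $2^v$ admissible screws share the shutdown responses, where $v$ is the number of valleys.

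**Proof of Theorems 1 and 2.** Steps 1–3 prove Theorem 1, and Steps 4–6 prove Theorem 2. In both theorems (a)⇒(b) is trivial. We write $\partial=d/dm$ and $C_I=\sum_{i\in I}c_i$.

### Step 1. Comparison of two solutions

A sequence $(e_0,\dots,e_n)$ has a *dip* if $e_k<\min(e_i,e_l)$ for some $i<k<l$.

**Lemma 1.** *Let $X,\tilde X$ solve (5) on $[m_0,\infty)$ for the same word, and let $e_i=X_i-\tilde X_i$.*

(i) *If $e_0\le\kappa$ throughout and all $e_i(m_0)\le\kappa$, then all $e_i\le\kappa$ throughout.*

(ii) *If $e_0$ is nonincreasing and $e(m_0)$ has no dip, then $e(m)$ never has one.*

**Proof of Lemma 1.** Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Call a maximal interval of indices $I=\{\alpha,\dots,\beta\}$ on which $e_i(m)$ is constant a plateau. If $\alpha\ge1$, summing (5) gives, for almost every $m$,
$$C_Ie_\alpha'=e_{\alpha-1}-e_\alpha+(p_{\alpha-1}-\tilde p_{\alpha-1})-(p_\beta-\tilde p_\beta).$$

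Suppose that the plateau lies above its neighbours. Then $z_\alpha<\tilde z_\alpha$, so $p_{\alpha-1}=0$. Also $\beta=n$ or $\tilde z_{\beta+1}<z_{\beta+1}$, so $\tilde p_\beta=0$. Hence $e_\alpha'<0$, which proves (i). Symmetrically, a plateau below its neighbours rises.

For (ii), consider
$$\Delta=\max_k\Big[\min\big(\max_{i\le k}e_i,\ \max_{l\ge k}e_l\big)-e_k\Big]\ge0.$$
Where $\Delta>0$, take a maximizing $k$ and corresponding maximizers $i,l$. The plateau of $k$ is interior and lies below its neighbours. Those of $i$ and $l$ lie above their neighbours. Thus $e_k'>0$ and $e_i',e_l'\le0$, where we use $e_0'\le0$ if the plateau of $i$ contains $0$. So $\Delta'\le0$ almost everywhere on $\{\Delta>0\}$, and $\Delta\equiv0$. ∎

Comparing $X(\cdot+h)$ with $X$ in (i) gives $0\le\xi_j\le b$ for every feed. Put $h_j=c_j\xi_j+p_j$. By (5),
$$z_j=\min(h_j,D_j),\qquad p_{j-1}=(h_j-D_j)_+,\tag{7}$$
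and downward induction gives
$$0\le H_j(\min_i\xi_i)\le h_j\le H_j(b).\tag{8}$$

### Step 2. Nonincreasing feeds

The *blocks at level $a$* are the intervals of $\{1,\dots,n\}$ obtained by joining $j-1$ to $j$ whenever $\theta_j<a$. A block $I$ is *compound* if it has at least two elements. In that case let $\theta_I$ be the largest threshold of its joins. Its *pieces* are obtained by undoing the joins with $\theta_j=\theta_I$.

**Lemma 2.** *For a nonincreasing feed with initial load $a$, the solution of (5) is as follows. Start with the blocks at level $a$, all with load $a$. The members of a block $I$ share a load $\xi_I$, which satisfies*
$$C_I\xi_I'+\xi_I=\xi_{\min I-1}.\tag{9}$$
*When the load of a compound block reaches $\theta_I$, the block is replaced by its pieces, each starting from that load. The loads $\xi_1,\dots,\xi_n$ are continuous and nonincreasing.*

**Proof of Lemma 2.** Define the loads by this rule. Induction along the barrel in (9) shows that they are nonincreasing and that $\xi_{j-1}\le\xi_j$. So for each $j$, either $\xi_{j-1}=\xi_j\ge\theta_j$ or $\xi_{j-1}\le\xi_j\le\theta_j$. Put
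$$z_j=\min(H_j(\xi_j),D_j),\qquad p_{j-1}=(H_j(\xi_j)-D_j)_+.$$
In both cases $p_{j-1}=(H_j(\xi_{j-1})-D_j)_+$. Hence $z_j+p_{j-1}=H_j(\xi_j)=c_j\xi_j+p_j$.

If $j$ is not first in its block, then $z_j=D_j$. If it is first in $I$, then $z_j=C_I\xi_I-\sum_{i\in I\setminus\{j\}}D_i$. Either way $z_j'=\xi_{j-1}-\xi_j$. Thus (5) holds, and uniqueness completes the proof. ∎

Let $j$ be a valley. The indices $j-1,j$ stay in one block until both become singletons, possibly at $m=0$. At that moment their loads are equal, so $\xi_j'=0$ from the right. Afterwards
$$(1+c_{j-1}\partial)(1+c_j\partial)\xi_j=\xi_{j-2}.$$
The flip therefore changes no load except $\xi_{j-1}$. It also preserves $X_n(0)=-a\sum c_i$. This proves (c)⇒(a) in Theorem 1.

### Step 3. Reconstruction from the shutdowns

Suppose that the current blocks in a shutdown are $I_1,\dots,I_r$, listed from the inlet. Then $\Pi(\partial)\xi_n=0$, where
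$$\Pi(\lambda)=\prod_i(1+C_{I_i}\lambda).$$
If all the loads have the same positive value, then $\partial^k\xi_n=0$ for $1\le k<r$ and $\partial^r\xi_n\ne0$. The matrix $(\partial^{\mu+\nu+1}\xi_n)_{0\le\mu,\nu<r}$ is therefore invertible at this state and at all nearby states. There, $\Pi$ is the *minimal* polynomial annihilating $\xi_n$, normalized by $\Pi(0)=1$, so it can be read from the response.

Apply this at the beginning of the shutdown from $a$. The degree of $\Pi$ is $1+\#\{j\ge2:\theta_j\ge a\}$. Varying $a$ gives $n$ and the multiset of thresholds, and small $a$ gives the multiset of resistances.

For a compound block $I$, let $\pi_I$ be the product of $1+C_J\lambda$ over its pieces $J$. Let $Q_I$ be the same product over the blocks downstream of $I$ at a level just above $\theta_I$.

**Lemma 3.** *The shutdown responses determine the list of quadruples $(\theta_I,C_I,\pi_I,Q_I)$ of all compound blocks.*

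**Proof of Lemma 3.** Fix a threshold $\theta<b$ and shut down from $\theta+\varepsilon$, with $\varepsilon>0$ small. Let $I_1,\dots,I_r$ be the initial blocks, and let $m_i$ be the first time at which $I_i$ has load $\theta$.

The load entering $I_i$ is less than $\theta$ at $m_i$. Otherwise it would be at least $\theta$ on $[0,m_i]$, and (9) would give $\xi_{I_i}(m_i)>\theta$. Hence
$$m_1<\dots<m_r,\qquad \xi_{I_i}'(m_i-)<0.$$

By Lemma 1(i), $X_n$ converges as $\varepsilon\to0$ to its value for the shutdown from $\theta$, in which $\xi_n<\theta$ for $m>0$. For fixed $m>0$ and small $\varepsilon$ we thus have $m\xi_n(m)\le X_n(m)-X_n(0)<m\theta$. So $m_r\to0$. The loads are uniformly Lipschitz by (9). On a short fixed interval they therefore stay near $\theta$, and the only events are the splittings of those $I_i$ with $\theta_{I_i}=\theta$.

When such a block $I=I_i$ splits, the minimal polynomial is multiplied by $\pi_I(\lambda)/(1+C_I\lambda)$. This fraction is in lowest terms, since each piece has resistance less than $C_I$. So the response determines $m_i$, $C_I$ and $\pi_I$.

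Put $Q_k=\prod_{l>k}(1+C_{I_l}\lambda)$, so that $Q_I=Q_i$. Near $m_i$, the load leaving $I$ is $Q_i(\partial)\xi_n$. It equals $\theta$ at $m_i$, where its derivative jumps from a negative value to $0$. Thus $\xi_n$ is of class $C^{r-i}$ but not $C^{r-i+1}$ there. This determines $\deg Q_i=r-i$.

Let $\tilde Q$ be the polynomial for the corresponding event of another screw with the same shutdown responses. Then $Q_i-\tilde Q$ vanishes at $0$ and has degree at most $r-i$. It can be written as $\sum_{k>i}\gamma_k\lambda Q_k$, with $\gamma_k$ independent of $\varepsilon$. Applying it to $\xi_n$ at $m_i$ gives
$$\sum_{k>i}\gamma_kv_k(m_i)=0,\qquad v_k=-\xi_{I_k}'.\tag{10}$$

For $k>i$ we have $v_k(0)=0$ and $C_{I_k}v_k'+v_k=v_{k-1}\ge0$ on $(0,m_i)$. So $e^{m/C_{I_k}}v_k$ is nondecreasing, and it is positive for $m>0$. Consequently, for $i<k<r$,
$$v_{k+1}(m_i)\le\frac1{C_{I_{k+1}}}\int_0^{m_i}v_k=O(m_i)\,v_k(m_i).$$
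As $\varepsilon\to0$, the first nonzero term in (10) would dominate the others. Hence all $\gamma_k$ vanish and $\tilde Q=Q_I$. ∎

Now lay segments of lengths $c_n,\dots,c_1$ end to end, starting at $0$. A compound block $I$ occupies the interval from $Q_I'(0)$ to $Q_I'(0)+C_I$. We thus know the nested family of these intervals, with their levels $\theta_I$.

Let $\Lambda_I=\prod_{j\in I}(1+c_j\lambda)$. It is obtained recursively from $\pi_I$, by replacing the factor $1+C_J\lambda$ of each compound piece with $\Lambda_J$. The same replacements in $Q_I$ give $\prod_{j>\max I}(1+c_j\lambda)$. So we know the multiset of resistances downstream of each end of each compound block.

These ends cut $\{1,\dots,n\}$ into runs, and we now know the multiset of resistances in every run. We also know every $\theta_j$. It is the level of the smallest compound block containing $j-1$ and $j$, or $b$ if there is none.

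If $j-1,j$ lie in one run and $j<n$, then $j$ is a valley. Indeed, if $\theta_{j-1}<\theta_j$ or $\theta_{j+1}<\theta_j$, a compound block at level $\theta_j$ has an end between them. Flips thus realize every rearrangement within runs that fixes $c_n$. Since the die is common, this proves (b)⇒(c) and completes Theorem 1.

### Step 4. The start-up is the extreme experiment

**Lemma 4.** *During the start-up:*

(i) *Each $z_j$ is nondecreasing, and $\tau_j<\infty$ iff $\theta_j<b$.*

(ii) *The loads are smooth between filling times, and $\xi_{j-1}(m-)>\xi_j(m-)$ for finite $m\in(0,\tau_j]$.*

(iii) *If $\tau_j<\tau_{j+1}$, then $\xi_j$ jumps upwards at $\tau_j$.*

**Proof of Lemma 4.** Let $e=X(\cdot+h)-X$ with $h>0$. For $m\ge0$ we have $e_0=bh\ge e_i$. The sequence $e(0)=X(h)$ is nonincreasing in $i$. By Lemma 1(ii), $e(m)$ has no dip, so it is also nonincreasing in $i$. Thus each $z_j$ is nondecreasing and $b\ge\xi_1\ge\dots\ge\xi_n$.

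Since $\int_0^m(b-\xi_n)=\sum z_j(m)$ is bounded, $\xi_n$ comes arbitrarily close to $b$. Now (4), (7) and (8) give (i).

Between filling times, group the restrictions that are joined by full sections. A group $G$ has a single load, given by
$$C_G\xi_G=\sum_{i\in G}z_i,\tag{11}$$
and so it obeys (9). The gap $g=\xi_{\min G-1}-\xi_G$ satisfies $g'\ge-g/C_G$. All gaps are positive for small $m>0$, when no section is full. By (11), merging groups take a weighted mean of their loads, which cannot decrease the remaining gaps. This proves (ii) and (iii). ∎

**Lemma 5.** *If $j\ge2$ and $\tau_j\le\tau_{j-1}$, then for every feed and every $m$,*
$$z_{j-1}(m)=D_{j-1}\ \Longrightarrow\ z_j(m)=D_j.$$

**Proof of Lemma 5.** Suppose that $z_{j-1}(m)=D_{j-1}$ and $z_j(m)<D_j$. Then $\tau_{j-1}<\infty$. Let $Y$ be the start-up solution, with filled lengths $z_i^Y$. For $\tau$ slightly less than $\tau_{j-1}$,
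$$z_{j-1}^Y(\tau)<z_{j-1}(m),\qquad z_j^Y(\tau)>z_j(m).$$
Put $m_0=m-\tau$ and $e=X-Y(\cdot-m_0)$. Then $e_0'=\xi_0-b\le0$ after $m_0$, and $e(m_0)=X(m_0)$ has no dip. But $e_{j-1}<\min(e_{j-2},e_j)$ at $m$, contrary to Lemma 1(ii). ∎

### Step 5. Silent flips preserve every response

**Lemma 6.** *Let $j$ be a valley.*

(i) *If $\theta_j<b$, then $D_j=c_j\theta_j$. The flip preserves $D_{j-1}+D_j$ and all other $D_i$.*

(ii) *For any feed, put $\chi=z_j/c_j$. Almost everywhere, $\chi=\min(\xi_j,\theta_j)$, $p_j=0$ where $\xi_j\le\theta_j$, and*
$$z_{j-1}+z_j+p_{j-2}=(c_{j-1}+c_j)\xi_j+c_{j-1}c_j\chi'+p_j.\tag{12}$$

(iii) *If $\theta_{j-1}=\theta_j<b$, then $D_{j-1}=c_{j-1}\theta_j$ and $\tau_{j-1}<\tau_j$.*

**Proof of Lemma 6.** (i) The first claim follows from $\theta_j\le\theta_{j+1}$. If $\theta_{j-1}<b$ and $\xi\ge\theta_{j-1}$, then
$$H_{j-1}(\xi)+D_j=(c_{j-1}+c_j)\xi+(H_{j+1}(\xi)-D_{j+1})_+.$$
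So the flip preserves $D_{j-1}+D_j$ and the function $(H_{j-1}-D_{j-1})_+$. This is trivial if $\theta_{j-1}=b$. The claim on the other $D_i$ follows from their recursive definition.

(ii) Where $p_j>0$, let $k>j$ be the first index with $p_k=0$. Sections $j+1,\dots,k$ are full, so $\xi_j=\dots=\xi_k$ almost everywhere on this set. Then $p_j=\sum_{i=j+1}^k(c_i\xi_j-D_i)$, and (4) gives $\xi_j>\theta_{j+1}\ge\theta_j$. The formula for $\chi$ now follows from (7). Adding equations $j-1$ and $j$ of (5) and using $\xi_{j-1}=\xi_j+c_j\chi'$ gives (12).

(iii) The value of $D_{j-1}$ is immediate. If $\tau_j\le\tau_{j-1}$, then before $\tau_j$ we have
$$\xi_{j-1}=z_{j-1}/c_{j-1}\le\theta_j=\xi_j(\tau_j-),$$
contrary to Lemma 4(ii). ∎

Let the flip at $j$ be silent, and mark the data of the flipped word with a tilde. Given the solution for any feed, change only $X_{j-1}$ and $p_{j-1}$, setting
$$\tilde X_{j-1}=X_j+c_{j-1}\chi,\qquad \tilde p_{j-1}=c_{j-1}(\xi_j-\chi)+p_j.$$
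We show that this solves (5) for the flipped word.

The equation and constraints with index $j$ hold by Lemma 6. Equation $j-1$ holds because (12) is symmetric in $c_{j-1},c_j$. Where $p_{j-2}>0$, both sections are full by Lemma 5, so $\tilde z_{j-1}=\tilde D_{j-1}$. It remains to prove
$$\tilde z_{j-1}\le\tilde D_{j-1}.\tag{13}$$

We may assume $\theta_{j-1}<b$. Then $\theta_j<\theta_{j-1}$ by Lemma 6(iii). By Lemma 6(i), inequality (13) holds whenever $z_j=D_j$. It also holds in a steady state with $a<\theta_j$, where $\tilde z_{j-1}=c_ja$. So it holds for $m\le0$.

Suppose that there is a largest $m^*$ such that (13) holds on $(-\infty,m^*]$. Up to $m^*$ we have the true solution for the flipped word, and equality holds in (13) at $m^*$. By Lemma 5 for the flipped word, both sections are full at $m^*$. The same is then true for the original word.

Now $D_{j-1}\ge c_{j-1}\theta_{j-1}>c_{j-1}\theta_j$. Near $m^*$, almost everywhere on $\{z_j<D_j\}$, we therefore have
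$$\xi_{j-1}\ge z_{j-1}/c_{j-1}>\theta_j>\xi_j,$$
that is, $z_j'>0$. Hence $z_j=D_j$ on a right neighbourhood of $m^*$, and (13) holds there. This contradiction proves (13).

Since $X_n$ has not been changed, (c)⇒(a) in Theorem 2 follows.

### Step 6. There is no other ambiguity

Assume (b) of Theorem 2. By Theorem 1, the words $w,\tilde w$ are related by flips. These permute the resistances within the classes obtained by joining $i-1$ to $i$ at every valley $i$.

Let $j$ be the largest index with $c_j\ne\tilde c_j$. Then $j$ is a valley, and $\tilde c_j$ occurs in $w$ earlier in the class of $j$. We shall make the words agree from index $j$ onwards by silent flips. These preserve (b) by Step 5, so induction completes the proof.

Suppose first that $\theta_j=b$. Adjacent valleys have equal thresholds, so every valley $i$ in this class has $\theta_{i-1}=\theta_i=b$. All the corresponding flips are silent, and they can bring $\tilde c_j$ to position $j$.

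Suppose now that $\theta_j<b$, and consider the two start-ups. They have the same $X_n$. Applying (7) at indices $n,\dots,j+1$ shows that they have the same $X_j$ and $p_j$. They therefore have the same $\chi$ and $\tau_j$.

We claim that $\tau_j\le\tau_{j-1}$ for both words. Assume that $\tau_{j-1}<\tau_j$ for one of them. For either word,
$$\xi_{j-1}=\chi+c_j\chi'\quad\text{on }(0,\tau_j).$$
This load equals $z_{j-1}/c_{j-1}$ until section $j-1$ fills, and then it jumps, by Lemma 4(iii). So $\tau_{j-1}$ is the first discontinuity of $\chi'$ in $(0,\tau_j)$ and is the same for both words. The left limits at this time satisfy
$$c_{j-1}(\chi+c_j\chi')=D_{j-1},\qquad \tilde c_{j-1}(\chi+\tilde c_j\chi')=\tilde D_{j-1},\qquad \chi<\theta_j.\tag{14}$$
There are two cases.

- If $\theta_{j-1}=\theta_j$, Lemma 6(iii) turns (14) into $c_j\chi'=\theta_j-\chi=\tilde c_j\chi'$. Hence $c_j=\tilde c_j$.
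- If $\theta_{j-1}>\theta_j$, then $j-1$ is first in its class, so $(\tilde c_{j-1},\tilde c_j)=(c_j,c_{j-1})$. Subtracting in (14) and using Lemma 6(i) gives $(c_{j-1}-c_j)(\chi-\theta_j)=0$. Again $c_j=\tilde c_j$.

Both contradict the choice of $j$, which proves the claim.

By Lemma 6(iii), the claim forces $\theta_{j-1}>\theta_j$, so $(\tilde c_{j-1},\tilde c_j)=(c_j,c_{j-1})$. The right side $h$ of (12) is then the same for both words. By Lemma 5,
$$z_{j-1}+z_j=\min(h,D_{j-1}+D_j).$$
Hence the two start-ups also have the same $X_{j-2}$ and $p_{j-2}$.

Let $w'$ be $w$ flipped at $j$. Its data $(c_i,D_i)$ are those of $w$ for $i\le j-2$ and those of $\tilde w$ for $i\ge j-1$. Its start-up is therefore
$$(X_0,\dots,X_{j-2},\tilde X_{j-1},\dots,\tilde X_n).$$
In particular, $\tau_j\le\tau_{j-1}$ for $w'$. The flip is silent, and Theorem 2 is proved. ∎

**Proof of Corollary 1.** (i) The hypothesis is equivalent to $\theta_j=b$ for all $j$. Then every index $2\le j\le n-1$ is a valley and every flip is silent.

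(ii) For large $b$, the thresholds $\theta_2,\dots,\theta_n$ are less than $b$ and independent of it. Put $C=\sum c_i$ and $R=\max_{i\ge2}D_i/c_i$. In the start-up, $z_1'\ge b-z_1/c_1$, and (11) gives
$$\xi_1\ge\frac{z_1}{C}\ge\frac{bc_1}{C}\big(1-e^{-m/c_1}\big).$$
For $j\ge3$ and $m<\tau_{j-1}$ we have $\xi_{j-1}\le R$, and so
$$D_2+\dots+D_{j-1}\ge\int_0^m\xi_1-Rm.$$
Thus $\tau_{j-1}\to0$ as $b\to\infty$. For large $b$ it follows that $z_j(\tau_{j-1})\le R\tau_{j-1}<D_j$, so $\tau_{j-1}<\tau_j$.

The same argument applies to the word flipped at $2$, if $2$ is a valley. Only that flip is therefore silent. Finally, each of these words determines $d_2,\dots,d_n$, the length determines $d_1$, and admissibility reduces to $L>bC$. Lemma 6(i) gives the stated geometry. ∎

## IV. Examples

The data of [2] give $L=2$ and die resistance $c_n=0.35$. Take $b=2$, so that the inlet filling ratio is at most $2/3$. The following screws are admissible.

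| Screw | Resistances $c_j$ | Lengths $d_j$ | $\theta_2,\dots,\theta_n$ |
|---|---|---|---|
| A | 0.1, 0.2, 0.35 | 1.55, 0.10, 0.35 | 0.5, 1 |
| A′ | 0.2, 0.1, 0.35 | 1.60, 0.05, 0.35 | 0.5, 1 |
| B | 0.1, 0.1, 0.2, 0.35 | 1.50, 0.05, 0.10, 0.35 | 0.5, 0.5, 1 |
| B′ | 0.1, 0.2, 0.1, 0.35 | 1.50, 0.10, 0.05, 0.35 | 0.5, 0.5, 1 |

- **A and A′** differ by the flip at $2$, which is silent. Their die pressures coincide for every feed, even though their zones merge at the steady filling ratios $1/3$ and $1/2$.
- **B and B′** differ by the flip at $3$, so no nonincreasing feed separates them. This flip is not silent, by Lemma 6(iii), and the flip at $2$ leaves B unchanged. By Theorem 2, the start-up separates them.

## V. Conclusion

For the isothermal model with linear restrictions, the die pressure determines the word of an admissible screw exactly up to silent flips, and step experiments contain all the available information. The proof uses the void as a clock, which turns the moving interfaces into a chain of linear lags with capacity constraints.

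These results concern exact measurements in a one-dimensional model with constant viscosity. In the three-dimensional simulations of [14], the flow does depend on the position of a mixing element. It remains to find how strongly shear thinning and heating break the invariances, and how sensitive the reconstruction of Step 3 is to noise.

## Appendix

**Physical constants.** $L$ is the barrel length, $\zeta$ the pitch, $V_{eff}$ the effective volume, $B$ the pressure flow coefficient, $K_d$ the die conductance, $\eta$ the viscosity and $\rho_o$ the density.

**Proof of Proposition 1.** We use the following result [15, Ch. III]. If $A$ is maximal monotone in a Hilbert space and $g$ is Lipschitz, then $u'+Au\ni g$ has a unique locally Lipschitz forward solution from each point of the domain of $A$.

Give $\mathbb R^n$ the inner product $\sum c_ju_jv_j$. The linear map $u\mapsto((u_j-u_{j-1})/c_j)_j$, with $u_0=0$, is monotone. Let $A$ be its sum with the normal cone of the polyhedron
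$$\{u:\ u_{j-1}-u_j\le D_j,\ j\ge2\}.$$
Then $A$ is maximal monotone, and (5) is the above inclusion with $g=(X_0/c_1,0,\dots,0)$. The multipliers are $p_j=\sum_{i\le j}(z_i-c_i\xi_i)$. By (7), the only steady state of load $a$ is $z_j=\min(H_j(a),D_j)$. This proves the first assertion, for any positive capacities $D_2,\dots,D_n$.

For an admissible screw, (7) and (8) give $0\le z_j\le d_j$ and $z_1<d_1$. So the solution of (5) is also the unique solution with the capacities $\infty,d_2,\dots,d_n$.

Given a solution of (1)–(3), put
$$V_0(s)=\int_0^s(1-q_0),\qquad V_j(s)=V_{j-1}(s-l_j(s)).$$
Equation (1) reads
$$\big(1-q_{j-1}(s-l_j)\big)\Big(1-\frac{dl_j}{ds}\Big)=1-q_j.$$
It shows that $s-l_j(s)$ and $V_j$ are increasing and bi-Lipschitz, with $dV_j/ds=1-q_j$. Let $S_j=V_j^{-1}$ and $X_j=S_j-x_j-m$. Then $S_j-S_{j-1}=l_j\circ S_j$, and (6) holds with $p_j=(P_j\circ S_j)S_j'$.

Let $E=\{S_j=S_{j-1}\}=\{z_j=d_j\}$. Since
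$$\{l_j=0\}=S_j(E)=S_{j-1}(E),$$
the condition $P_{j-1}l_j=0$ is equivalent to $p_{j-1}=0$ off $E$. Under this condition,
$$(P_{j-1}\circ S_j)S_j'=p_{j-1}\quad\text{almost everywhere},$$
because both sides vanish off $E$, while $S_j'=S_{j-1}'$ almost everywhere on $E$.

Equation (2), evaluated at $S_j(m)$ and multiplied by $S_j'$, is therefore the middle line of (5). The resulting solution is steady for all sufficiently negative $m$, so it is the one constructed above. This proves uniqueness.

Conversely, the solution of (5) satisfies $1\le S_j'\le1+b$ and $S_j(0)\ge0$. Define $l_j,q_j,P_j$ by (6). They are constant for $s<0$, and the same computation read backwards gives (1)–(3). ∎
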